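# The Geometry of Sampleable Dissimilarity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackermann, Blömer and Sohler gave an approximation scheme for the $k$-median problem under any dissimilarity measure D for which the 1-median of a constant-size sample is nearly optimal. Their hypothesis mentions no geometry. We ask which geometry it forces. Our main result is that if $\mathcal O(\gamma^{-s})$ samples give a $(1+\gamma)$-approximate 1-median, then D is within constant factors of the $(s+1)$-th power of a metric, and $\ell_p$ does not embed into D, even coarsely, for any $p>s+1$. Both statements are optimal for every $s\ge1$. With no bound on the sample size, D is still equivalent to a power of a metric, and it cannot contain every metric space coarsely. The case $s=1$ includes the theorem of Eskenazis, Mendel and Naor that nonpositive curvature is not coarsely universal. As an application, we reduce the time for $k$-median clustering under every sampleable measure from $n\cdot F(k,\epsilon)$ to $\mathcal O(nk)+F(k,\epsilon)^{\mathcal O(1)}$.

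## 1 Introduction

Many clustering algorithms locate the center of a large cluster from a few of its points. Ackermann, Blömer and Sohler [2] showed that this ability, which they call the sampling property, is all that a linear time approximation scheme for $k$-median needs. Their analysis uses neither symmetry nor the triangle inequality. This suggests that sampleable measures form a large class with little structure.

Yet the examples in [2] are all close to familiar geometry. They are doubling metrics and measures within constant factors of a squared Euclidean distance. Is this a limitation of the examples, or does the sampling property impose a geometry of its own?

The question has two parts. First, how far from a metric can a sampleable measure be? Second, can every metric be made sampleable? For the second part we are generous. We may replace the distance by any dissimilarity that keeps near points near and far points far, and we may add any number of new centers. In this paper we show that one parameter, the growth rate of the sample size, gives a sharp limit in both cases.

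### 1.1 Related work.

The scheme of [2] builds on an algorithm of Kumar, Sabharwal and Sen [18]. In the journal version it takes time $n2^{\mathcal O(mk\log(mk/\epsilon))}$, where $m$ is the sample size. Coresets give running times in which the exponential term is additive, for example for Euclidean $k$-means [13] and, up to polylogarithmic factors, for $\mu$-similar Bregman divergences [1]; see also [12]. These results rest on geometric assumptions. Jaiswal, Kumar and Sen [16] treat general measures, assuming approximate symmetry, an approximate triangle inequality and a centroid property in addition to sampling. Further results on uniform sampling appear in [8, 15]. All these works use geometry to justify sampling. We know of no earlier study of the converse.

Johnson and Randrianarivony [17] proved that $\ell_p$ does not embed coarsely into Hilbert space for $p>2$. Mendel and Naor [20] developed metric cotype as an obstruction for targets that are Banach spaces of nontrivial type. The closest result to our non-embedding theorem is due to Eskenazis, Mendel and Naor [11]. They showed that $\ell_p$ does not embed coarsely into a $q$-barycentric metric space for $p>q$. Hadamard spaces, that is, complete CAT(0) spaces, are 2-barycentric, so this answered a question of Gromov. Their hypothesis is a uniform convexity inequality, and their proof uses nonlinear martingales. Our hypothesis is statistical and assumes no convexity.

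### 1.2 Sampleable dissimilarity measures.

A *dissimilarity measure* is a map $\mathrm D:\Delta\times\Delta\to[0,\infty)$ that vanishes exactly on the diagonal. Inputs are finite multisets $P$ of points of $\Delta$. Repeated points are allowed, as in the lower bound instance of [2, Section 3.3], and our proofs use them. We write
$$\mathrm D(P,C)=\sum_{x\in P}\min_{c\in C}\mathrm D(x,c),$$
and $opt_k(P)$ for the least such cost with $|C|\le k$. As in [2], every $P$ is assumed to have an optimal 1-median, and $\Gamma(P)$ denotes a fixed one. Samples are drawn uniformly with replacement.

Fix $0<\delta<\frac12$. For $0<\gamma\le1$, the measure D has the *$[\gamma,\delta]$-sampling property* with sample size $m$ if, for every $P$, a sample $S$ of size $m$ satisfies
$$\Pr\big[\mathrm D(P,\Gamma(S))\le(1+\gamma)\,opt_1(P)\big]\ge1-\delta .$$
We call D *sampleable* if this holds for every $\gamma\in(0,1]$ with some size $m_\gamma$. It has *sampling exponent* $s$ if $m_\gamma\le\Lambda\gamma^{-s}$ for a constant $\Lambda$.

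Two measures are *equivalent* if each is at most a constant times the other. For a map $f$ from a normed space to $\Delta$, put
$$\omega_f(t)=\inf_{\|x-y\|\ge t}\mathrm D(f(x),f(y)),\qquad \Omega_f(t)=\sup_{\|x-y\|\le t}\mathrm D(f(x),f(y)).$$
The map is a *coarse embedding* if $\Omega_f$ is finite everywhere and $\omega_f(t)\to\infty$ as $t\to\infty$.

### 1.3 Our results.

**Theorem 1.1.** *Let* D *have sampling exponent $s\ge1$.*

*a) There is a metric $\rho$ on $\Delta$ such that* D *is equivalent to $\rho^{s+1}$.*

*b) For $p>s+1$, the space $\ell_p$ has no coarse embedding into $(\Delta,\mathrm D)$.*

*Both statements are optimal for every $s\ge1$. The measure $\|x-y\|_{s+1}^{s+1}$ on $\ell_{s+1}$ has sampling exponent $s$, and it is not equivalent to a smaller power of any metric.*

Thus for $p\ge2$, the best sampling exponent of any measure that coarsely contains $\ell_p$ is exactly $p-1$. Neither a change of dissimilarity nor a supply of extra centers can lower it.

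The qualitative conclusions hold however fast the sample size grows.

**Theorem 1.2.** *Every sampleable measure is equivalent to a power of a metric. The sequence space $c_0$ has no coarse embedding into any sampleable measure.*

The squared distance of a Hadamard space has sampling exponent 1 (Section 4.2). So Theorem 1.1(b) contains the result of [11] for these spaces, including the threshold $p>2$.

### 1.4 A faster clustering algorithm.

Since the geometry is always present, algorithms may use it. We count arithmetic operations, evaluations of D, and evaluations of $\Gamma$ on $m$ points.

**Theorem 1.3.** *Let* D *have the $[\gamma,\delta]$-sampling property with sample size $m$, and let $0<\epsilon<1$. With probability at least $0.7$, a $(1+\gamma)(1+\epsilon)$-approximate $k$-median solution for $n$ points can be found in time*
$$\mathcal O(nk)+2^{\mathcal O(mk\log(2mk/\epsilon))}.$$
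*The hidden constants are absolute.*

### 1.5 Our techniques.

The triangle inequality comes from the two-point instance that [2] uses for a lower bound on Kullback-Leibler sampling. We apply that instance to an arbitrary measure.

The main work is in Theorem 1.1(b). We first show that a sample of size $M$ underestimates the optimal cost per point by at most $M^{-1/s+o(1)}$. Reaching this exponent takes a recursion on the sample size, combined with Le Cam's two-point method. We then consider $M$ disjointly supported copies of a vector in $\ell_p$. A translation followed by resampling shrinks this configuration by a fraction of about $M^{-1/(p-1)}$. If $p>s+1$, the configuration shrinks faster than its cost can fall.

We borrow symmetrization by an invariant mean from [4, 17]. Passing between scales through symmetric configurations goes back to Enflo [9]. Once the triangle inequality is known, Theorem 1.3 follows by adapting adaptive sampling [3, 5], sensitivity sampling [12, 19] and a rejection argument from [16].

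### 1.6 Organization.

Section 2 constructs the metric, and Section 3 proves the non-embedding results. Section 4 gives the examples that show optimality. Section 5 contains the algorithm. In Section 6 we discuss the weaker sampling property of [2].

## 2 From sampling to a metric

### 2.1 A triangle inequality.

**Lemma 2.1.** *Let* D *have the $[\gamma,\delta]$-sampling property with sample size $m$. Then for all $x,y,c\in\Delta$,*
$$\mathrm D(x,y)\le(1+\gamma)\,\mathrm D(x,c)+4m\,\mathrm D(y,c).\tag{2.1}$$

*Proof.* Let $P$ consist of $x$ and $2m$ copies of $y$. The sample contains only copies of $y$ with probability at least $(1+\frac1{2m})^{-m}>e^{-1/2}>\delta$. The only optimal 1-median of this sample is $y$. Hence $y$ is a $(1+\gamma)$-approximate 1-median of $P$, and
$$\mathrm D(x,y)=\mathrm D(P,y)\le(1+\gamma)\big(\mathrm D(x,c)+2m\,\mathrm D(y,c)\big).\qquad\square$$

Taking $c=x$ gives $\mathrm D(x,y)\le4m\,\mathrm D(y,x)$. Put $\underline{\mathrm D}(x,y)=\min\{\mathrm D(x,y),\mathrm D(y,x)\}$. With $\kappa=16m^2$ we obtain
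$$\mathrm D(x,y)\le\kappa\big(\underline{\mathrm D}(x,c)+\underline{\mathrm D}(y,c)\big).\tag{2.2}$$
For a sampleable measure we fix $\kappa$ by taking $\gamma=1$. It is then a constant of D alone.

### 2.2 The exponent.

*Proof of the first statement of Theorem 1.2.* Let $m=m_1$, $z=\log_2(6m)$ and $d(x,y)=\max\{\mathrm D(x,y),\mathrm D(y,x)\}^{1/z}$. By (2.1),
$$d(x,y)\le2\max\{d(x,c),d(c,y)\}.$$
Frink's lemma [14] states that a symmetric dissimilarity with this property satisfies $d/4\le\rho\le d$ for some metric $\rho$. Hence D is equivalent to $\rho^z$. □

To get the optimal power, we choose $\gamma$ according to the triple of points.

*Proof of Theorem 1.1(a).* Let $z=s+1$ and $d=\mathrm D^{1/z}$, and note that $\Lambda\ge1$. We claim that
$$d(x,y)\le d(x,c)+6\Lambda\,d(y,c).\tag{2.3}$$
Put $a=d(x,c)$ and $b=d(y,c)$. The case $b=0$ is trivial. If $b\ge a$, then (2.1) with $\gamma=1$ gives $\mathrm D(x,y)\le6\Lambda b^z$. If $0<b<a$, then (2.1) with $\gamma=b/a$ gives
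$$\mathrm D(x,y)\le a^z+(1+4\Lambda)a^{z-1}b\le(a+6\Lambda b)^z .$$
This proves (2.3).

Let $\rho(x,y)$ be the infimum of $\sum_i\max\{d(x_{i-1},x_i),d(x_i,x_{i-1})\}$ over all finite chains from $x$ to $y$. It is symmetric and satisfies the triangle inequality. Applying (2.3) along a chain gives $d\le6\Lambda\rho$. The one-step chain and (2.3) with $c=x$ give $\rho\le6\Lambda d$. □

## 3 Spaces that do not embed into sampleable measures

Throughout this section D is sampleable, and $g(P)=opt_1(P)/|P|$ is the optimal cost per point. For a finitely supported distribution $\nu$ we write $\mathrm D(\nu,c)=\mathrm E_{x\sim\nu}\mathrm D(x,c)$.

### 3.1 The optimal cost of a sample.

Fix an input $P$ with $\mathrm D(x,y)\le W$ for all $x,y\in P$, and let $\mu$ be the uniform distribution on $P$. Call $c$ a *local median* if $c=\Gamma(Q)$ for a multiset $Q$ of points of $P$. Since $g(Q)\le W$, some $y\in Q$ has $\mathrm D(y,c)\le W$. By (2.2), $\mathrm D(x,c)\le2\kappa W$ for all $x\in P$. In the proofs below we rescale D so that $2\kappa W=1$; the case $W=0$ is trivial.

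Both lemmas of this subsection use the following experiment. Draw $S=(x_1,\dots,x_M)$ from $\mu$. Independently, draw $m=m_\gamma$ indices from $\{1,\dots,M\}$ with replacement, and let $c$ be the 1-median of the resulting sample from $S$. Let $I$ be the set of indices drawn, and $S_I=(x_i)_{i\in I}$. We have two facts.

(F1) Given $S$, the inequality $\mathrm D(S,c)\le(1+\gamma)\,opt_1(S)$ holds with probability at least $\frac12$.

(F2) Given the drawn indices and $S_I$, the local median $c$ is fixed, and the points $x_i$ with $i\notin I$ are independent with distribution $\mu$.

**Lemma 3.1.** *For every $\gamma\in(0,1]$, a sample $S$ of size $M$ satisfies*
$$g(P)\le(1+\gamma)\,\mathrm E\,g(S)+4\kappa W\,\frac{m_\gamma+\sqrt M}{M}.$$

*Proof.* Let $Y=\big(Mg(P)-(1+\gamma)\,opt_1(S)\big)^+$. We have $g(P)\le\mathrm D(\mu,c)\le1$. So on the event in (F1),
$$Y\le m+\Big|\sum_{i\notin I}\big(\mathrm D(\mu,c)-\mathrm D(x_i,c)\big)\Big|.$$
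By (F2), the right side has expectation at most $m+\sqrt M$. Since $Y$ depends only on $S$, fact (F1) gives $\frac12\mathrm EY\le m+\sqrt M$. □

This suffices for Theorem 1.2. The threshold $s+1$ requires a sharper estimate.

**Lemma 3.2.** *Let* D *have sampling exponent $s\ge1$, and let $0<r<1/s$. There is a constant $K=K(\Lambda,s,\delta,r)$ such that a sample $S$ of any size $M$ satisfies*
$$g(P)\le\mathrm E\,g(S)+2\kappa W K M^{-r}.$$

*Proof of Lemma 3.2.* Let $c^*=\Gamma(P)$ and
$$B(S)=\mathrm D(S,c^*)-opt_1(S)\in[0,M].$$
Put $b(M)=\mathrm EB(S)=M\big(g(P)-\mathrm E\,g(S)\big)$. We must show $b(M)\le KM^{1-r}$.

Run the experiment with $\gamma=M^{-r}$, and let $Z=\sum_{i\notin I}\big(\mathrm D(x_i,c^*)-\mathrm D(x_i,c)\big)$. On the event in (F1),
$$B(S)\le\gamma M+\mathrm D(S,c^*)-\mathrm D(S,c)\le\gamma M+B(S_I)+Z^+ .$$
The last expression is always nonnegative, so
$$\tfrac12\,b(M)\le\gamma M+\max_{j\le m}b(j)+\mathrm EZ^+.\tag{3.1}$$
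The obvious bound $\mathrm EZ^+\le\sqrt M$ is too weak when $s<2$. The next claim uses the sampling property a second time to improve it. Put $\xi=(1-2\delta)^2/2$.

**Claim 3.1.** *Let $c$ be a fixed local median, and let $Z$ be the sum of $\mathrm D(x,c^*)-\mathrm D(x,c)$ over $N$ independent points $x\sim\mu$. Then*
$$\mathrm EZ^+\le2\gamma N+4+N\exp\Big(-\frac{\xi N}{4m}\Big).$$

*Proof.* We first extend the sampling property to real weights. For any distribution $\nu$ on the points of $P$ and any $c'\in\Delta$, a sample $S'\sim\nu^m$ satisfies
$$\Pr\big[\mathrm D(\nu,\Gamma(S'))\le(1+\gamma)\,\mathrm D(\nu,c')\big]\ge1-\delta.\tag{3.2}$$
For rational $\nu$ this is immediate. The general case follows by a limit: there are finitely many possible samples, and a sample that violates the inner inequality for $\nu$ also violates it for all nearby distributions.

Let $\varphi(x)=\mathrm D(x,c)-\mathrm D(x,c^*)\in[-1,1]$. Let $\beta\ge0$ be its mean and $V$ its variance under $\mu$. Put
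$$t=\min\Big\{\frac12,\sqrt{\frac{\xi}{mV}}\Big\},\qquad\mu_\pm(x)=\mu(x)\big(1\pm t(\varphi(x)-\beta)\big),$$
with $t=\frac12$ if $V=0$. Both $\mu_\pm$ are probability distributions, with $\chi^2$-divergence $t^2V$ from $\mu$. Hence the total variation distance between $\mu_+^m$ and $\mu_-^m$ is at most
$$\sqrt{(1+t^2V)^m-1}\le\sqrt{e^\xi-1}<1-2\delta .$$
Therefore the events in (3.2) for $(\mu_+,c^*)$ and for $(\mu_-,c)$ have a sample in common. Its 1-median $\tilde c$ satisfies
$$\begin{aligned}2\,\mathrm D(\mu,c^*)&\le\mathrm D(\mu_+,\tilde c)+\mathrm D(\mu_-,\tilde c)\\&\le\mathrm D(\mu_+,c^*)+\mathrm D(\mu_-,c)+2\gamma\\&=2\,\mathrm D(\mu,c^*)+\beta-tV+2\gamma .\end{aligned}$$
Thus $\beta\ge tV-2\gamma$. In words, if $\varphi$ has large variance, then $c$ is clearly worse than $c^*$.

Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathrm E\exp\Big(\frac t2(Z-2\gamma N)\Big)\le\exp\Big(N\Big(-\frac{t\beta}2-t\gamma+\frac{t^2V}4\Big)\Big)\le\exp\Big(-\frac{Nt^2V}4\Big).$$
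If $t=\frac12$, then $u^+\le4e^{u/4}$ gives $\mathrm E(Z-2\gamma N)^+\le4$. Otherwise $t^2V=\xi/m$, so $\Pr[Z>2\gamma N]\le\exp(-\xi N/(4m))$, and we use $Z\le N$. □

*Proof of Lemma 3.2 (continued).* We have $m\le\Lambda M^{rs}$ with $rs<1$. So there is $M_0=M_0(\Lambda,s,\delta,r)$ such that all $M\ge M_0$ satisfy
$$m\le\frac M2,\qquad m^{1-r}\le\frac14M^{1-r},\qquad M\exp\Big(-\frac{\xi M}{8m}\Big)\le1 .$$
For such $M$, fact (F2) and Claim 3.1 give $\mathrm EZ^+\le2\gamma M+5$. By (3.1),
$$b(M)\le2\max_{j\le m}b(j)+16M^{1-r}.$$
For $M<M_0$ we use $b(M)\le M$. The bound now follows by induction with $K=\max\{32,M_0\}$. □

### 3.2 Stars.

Let $X$ be the space of finitely supported real sequences, with the norm $\|\cdot\|_p$ for some $p\le\infty$. Let $f:X\to\Delta$ be a map with $\Omega_f$ finite everywhere.

Let $G$ be the group of isometries of $X$ generated by the translations and the permutations of finitely many coordinates. The translations form an abelian normal subgroup with locally finite quotient, so $G$ is amenable as a discrete group. That is, the bounded functions on $G$ admit a positive, normalized, right-invariant linear functional $\mathrm{Av}$. For a finite multiset $P$ in $X$, define
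$$H(P)=\mathrm{Av}_{\tau\in G}\;g\big(f(\tau P)\big).$$
Then $0\le H(P)\le\Omega_f(\operatorname{diam}P)$, and $H(\tau P)=H(P)$ for all $\tau\in G$. If $P$ is the union, with multiplicities, of equally large multisets $P_1,\dots,P_l$, then
$$H(P)\ge\frac1l\sum_{j}H(P_j),\tag{3.3}$$
because $opt_1$ is superadditive.

Fix $M\ge2$. A *star* of a vector $v\in X$ consists of $M$ vectors with pairwise disjoint supports, each a coordinate permutation of $v$. Any two stars of $v$ differ by an element of $G$, so they have a common value of $H$. We call it $h(v)$.

The points of a star have mutual distance $2^{1/p}\|v\|_p$. Averaging (2.2) over the pairs of points gives the lower bound in
$$\frac1{2\kappa}\,\omega_f(\|v\|_p)\le h(v)\le\Omega_f(2\|v\|_p).\tag{3.4}$$

Given $0<\theta<1$ and a star $v_1,\dots,v_M$ of $v$, define
$$v'=v_1-\theta(v_1+\dots+v_M).$$
This vector consists of one copy of $(1-\theta)v$ and $M-1$ copies of $-\theta v$, on disjoint supports.

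**Lemma 3.3.** *Suppose that $g(P)\le\lambda\,\mathrm E\,g(S)+\eta$ for samples $S$ of size $M$, whenever all dissimilarities in the input $P$ are at most $\Omega_f(2R)$. If $\|v'\|_p\le R$, then*
$$h(v)\le\lambda\,h(v')+\eta .$$

*Proof.* Translate the star $v_1,\dots,v_M$ by $-\theta\sum_iv_i$, and call the result $Q$. Then $H(Q)=h(v)$, and every point of $Q$ is a coordinate permutation of $v'$.

Take $N$ so large that $Q$ is supported on the first $N$ coordinates. Let $P_N$ be the union of the images of $Q$ under all $N!$ permutations of these coordinates. By (3.3), $h(v)\le H(P_N)$. The diameter of $P_N$ is at most $2R$, so the hypothesis applies to $f(\tau P_N)$ for every $\tau\in G$. Averaging over $\tau$ gives
$$h(v)\le\lambda\,\mathrm E\,H(S)+\eta,$$
where $S$ is a sample of size $M$ from $P_N$. Here the expectation is a finite sum, so it commutes with $\mathrm{Av}$.

The points of $S$ are independent uniformly random permutations of $v'$ within $N$ coordinates. As $N\to\infty$, their supports are pairwise disjoint with probability tending to 1, and in that case $S$ is a star of $v'$. Since $0\le H(S)\le\Omega_f(2R)$, we get $\mathrm E\,H(S)\to h(v')$. □

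### 3.3 Analysis for $\ell_p$ and $c_0$.

In both proofs we take a map $f:X\to\Delta$ with finite $\Omega_f$ and show that
$$\omega_f(R)\le2\kappa\,\Omega_f(2)\qquad\text{for all }R>1.\tag{3.5}$$
So $f$ is not a coarse embedding. Fix $R>1$, let $W=\Omega_f(2R)$, and define
$$v^{(0)}=(R,0,0,\dots),\qquad v^{(j+1)}=(v^{(j)})'.$$

*Proof of Theorem 1.1(b).* We may assume $p<\infty$, since $\ell_\infty$ contains every $\ell_p$ isometrically. As $p>s+1$, we can choose $r$ with $\frac1{p-1}<r<\frac1s$. Let $\theta=(2M)^{-1/(p-1)}$. Then
$$\|v'\|_p^p=\big((1-\theta)^p+(M-1)\theta^p\big)\|v\|_p^p\le\Big(1-\frac\theta2\Big)\|v\|_p^p .$$
Hence all $v^{(j)}$ have norm at most $R$, and $\|v^{(L)}\|_p\le1$ for $L=\lceil2p\,\theta^{-1}\ln R\rceil$.

By Lemma 3.2, we may apply Lemma 3.3 with $\lambda=1$ and $\eta=2\kappa WKM^{-r}$. Doing so $L$ times and using (3.4) yields
$$\frac{\omega_f(R)}{2\kappa}\le h(v^{(0)})\le h(v^{(L)})+L\eta\le\Omega_f(2)+L\eta .$$
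Let $M\to\infty$ with $R$ fixed. Then $L\eta=\mathcal O\big(M^{\frac1{p-1}-r}\big)\to0$, which proves (3.5). □

*Proof of the second statement of Theorem 1.2.* Let $p=\infty$ and $\theta=\frac12$, so that $\|v'\|_\infty=\frac12\|v\|_\infty$. Let $L=\lceil\log_2R\rceil$. By Lemma 3.1, we may apply Lemma 3.3 with $\lambda=1+\gamma$ and $\eta=4\kappa W(m_\gamma+\sqrt M)/M$. This gives
$$\frac{\omega_f(R)}{2\kappa}\le(1+\gamma)^L\big(\Omega_f(2)+L\eta\big).$$
Letting first $M\to\infty$ and then $\gamma\to0$ proves (3.5). □

## 4 Sampling for the extremal measures

### 4.1 Sampling for powers of $\ell_q$-norms.

**Lemma 4.1.** *Let $2\le q<\infty$ and $\mathrm D(x,y)=\|x-y\|_q^q$ on $\ell_q$. There is a constant $K_q$ such that a sample $S$ of size $m$ from any $P$ satisfies*
$$\mathrm E\,\mathrm D(P,\Gamma(S))\le\big(1+K_q\,m^{-1/(q-1)}\big)\,opt_1(P).$$

*Proof.* Costs and optimal medians decompose over the coordinates, so it suffices to treat the real line. Let $x$ be uniform on $P$. Unless $opt_1(P)=0$, we may normalize so that $\Gamma(P)=0$ and $\mathrm E|x|^q=1$. With $\psi(x)=|x|^{q-2}x$, optimality gives $\mathrm E\psi(x)=0$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $q$. We use the standard estimate
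$$|x-c|^q-|x|^q+q\psi(x)c\;\asymp\;|x|^{q-2}c^2+|c|^q .\tag{4.1}$$
For $x=0$ it is clear, and otherwise homogeneity reduces it to $x=1$. There both sides are positive for $c\ne0$, of order $c^2$ near zero, and of order $|c|^q$ at infinity.

Let $c=\Gamma(S)$ and $w=\mathrm E|x|^{q-2}\in(0,1]$. Let $\hat w$ and $\Psi$ be the sample averages of $|x|^{q-2}$ and $\psi(x)$. By (4.1), the excess cost per point of $c$ is $\lesssim wc^2+|c|^q$.

On the sample, $c$ is at least as good as $0$. So (4.1) gives $\hat wc^2+|c|^q\lesssim|\Psi||c|$, and hence
$$\hat wc^2+|c|^q\lesssim|\Psi|^{q/(q-1)}.$$
The von Bahr–Esseen inequality [6] states that $\mathrm E|\sum Y_i|^a\le2\sum\mathrm E|Y_i|^a$ for independent centered $Y_i$ and $1\le a\le2$. It gives
$$\mathrm E\big[\hat wc^2+|c|^q\big]\lesssim m^{-1/(q-1)}.\tag{4.2}$$
For $q=2$ we have $\hat w=w$ and are done.

For $q>2$, let $u=q/(q-2)$ and $U=(w-2\hat w)^+$. By Young's inequality,
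$$wc^2\le2\hat wc^2+U^u+|c|^q,$$
so it remains to bound $\mathrm EU^u$. Put $J=(4/w)^{1/(u-1)}$. The variable $\min\{|x|^{q-2},J\}$ has mean at least $w-J^{1-u}=\frac34w$ and variance at most $Jw$. By Chebyshev's inequality,
$$\Pr\big[\hat w<\tfrac w2\big]\le\frac{16J}{mw}\lesssim\frac{w^{-q/2}}m .$$
A probability is at most its $(q-1)$-th root, and $u>1\ge\frac q{2(q-1)}$. Therefore
$$\mathrm EU^u\le w^u\Pr\big[\hat w<\tfrac w2\big]\lesssim w^{u-\frac q{2(q-1)}}m^{-\frac1{q-1}}\le m^{-\frac1{q-1}}.\qquad\square$$

By Markov's inequality applied to the excess cost, this measure has sampling exponent $q-1$. The identity is a coarse embedding of $\ell_q$ into it. Suppose it were equivalent to $\rho^z$ for a metric $\rho$ and $0<z<q$. Cutting a unit segment into $N$ equal pieces would bound the $\rho$-distance of its endpoints by $\mathcal O(N^{1-q/z})\to0$, which is impossible. Taking $q=s+1$ completes the proof of Theorem 1.1.

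### 4.2 Sampling for Hadamard spaces.

The next lemma is the usual stability argument [7]; see [10] for related bounds on barycenters. We include it to justify the comparison with [11].

**Lemma 4.2.** *If $(\Delta,\rho)$ is a Hadamard space, then $\mathrm D=\rho^2$ has sampling exponent 1.*

*Proof.* We use two facts from [21]. Reshetnyak's inequality states that
$$\mathrm D(x',c)+\mathrm D(x,c')-\mathrm D(x,c)-\mathrm D(x',c')\le2\rho(x,x')\rho(c,c').$$
Also, the barycenter is 1-Lipschitz with respect to the 1-Wasserstein distance.

Let $x$ be the first point of a sample $S$ of size $m$. Obtain $S'$ by replacing it with an independent copy $x'$, and put $c=\Gamma(S)$ and $c'=\Gamma(S')$. Then $\rho(c,c')\le\rho(x,x')/m$. By exchangeability,
$$\mathrm E\Big[\frac{\mathrm D(P,c)}{|P|}-g(S)\Big]=\frac12\,\mathrm E\big[\mathrm D(x',c)+\mathrm D(x,c')-\mathrm D(x,c)-\mathrm D(x',c')\big]\le\frac{\mathrm E\,\mathrm D(x,x')}m\le\frac{4g(P)}m .$$
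Since $\mathrm E\,g(S)\le g(P)$, Markov's inequality shows that $m=\lceil4/(\gamma\delta)\rceil$ suffices. □

## 5 Algorithm for sampleable dissimilarity measures

### 5.1 The algorithm.

The algorithm first computes a rough solution with $\mathcal O(k)$ centers. This solution defines a sampling distribution. One sample from it generates candidate solutions, and a second sample compares them. We use the parameters
$$\kappa=16m^2,\quad\alpha=16\kappa^2,\quad l=40k+1,\quad\sigma=6l\kappa^2\alpha,\quad\eta=\frac\epsilon{20k\sigma},\quad t=\lceil\log_2(20k)\rceil .$$

1. Start with $A$ consisting of one input point. Repeat $40k$ times, stopping if $\mathrm D(P,A)=0$: add a point $x\in P$ chosen with probability proportional to $\mathrm D(x,A)$.
2. Let $a(x)\in A$ minimize $\mathrm D(x,\cdot)$, and let $Q(x)=\{y\in P:a(y)=a(x)\}$. Define the distribution
$$\pi(x)=\frac{\mathrm D(x,A)}{2\,\mathrm D(P,A)}+\frac1{2|A||Q(x)|}.$$
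If $\mathrm D(P,A)=0$, replace the first term by $\frac1{2n}$.
3. Draw a multiset $Y$ of $N_1=\lceil20kmt/\eta^2\rceil$ points from $\pi$. Let $T=A\cup\{\Gamma(S):S\subseteq Y,\ |S|=m\}$.
4. Draw $N_2=\lceil200\sigma^2\epsilon^{-2}\ln(20|T|^k)\rceil$ new points from $\pi$. Return the $C\in T^k$ that minimizes the average of $\mathrm D(x,C)/\pi(x)$ over these points.

### 5.2 Analysis.

*Proof of Theorem 1.3.* Steps 1 and 2 take time $\mathcal O(nk)$, including an alias table for drawing from $\pi$ in constant time. Steps 3 and 4 take time $2^{\mathcal O(mk\log(2mk/\epsilon))}$.

Let $opt=opt_k(P)$. Denote the nonempty optimal clusters by $P_j$, their sizes by $n_j$, and their medians by $c_j$.

**Claim 5.1.** *With probability at least $0.9$ we have $\mathrm D(P,A)\le\alpha\,opt$.*

*Proof.* Let $Q$ be an optimal cluster and $x\in Q$. Averaging (2.2) over $Q$ gives
$$\mathrm D(x,A)\le\frac{\kappa}{|Q|}\big(\mathrm D(Q,A)+\mathrm D(Q,x)\big).$$
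Given that the next point is drawn from $Q$, the expected new cost of $Q$ is therefore at most
$$\sum_{x\in Q}\frac{\mathrm D(x,A)}{\mathrm D(Q,A)}\min\{\mathrm D(Q,A),\mathrm D(Q,x)\}\le\frac{2\kappa}{|Q|}\sum_{x\in Q}\mathrm D(Q,x)\le4\kappa^2opt_1(Q).$$
Call $Q$ *settled* if $\mathrm D(Q,A)\le8\kappa^2opt_1(Q)$. While $\mathrm D(P,A)>\alpha\,opt$, the unsettled clusters carry at least half of the cost. Each such round then settles a new cluster with probability at least $\frac14$. The expected number of these rounds is at most $4k$, and Markov's inequality gives the claim. □

Assume from now on that $\mathrm D(P,A)\le\alpha\,opt$. Let $C$ be any set of at most $k$ centers. Applying (2.2) twice and averaging over $Q(x)$, we get
$$\mathrm D(x,C)\le\kappa\,\mathrm D(x,A)+\kappa^2\,\frac{\mathrm D(P,A)+\mathrm D(P,C)}{|Q(x)|}\le\sigma\,\pi(x)\,\mathrm D(P,C).\tag{5.1}$$
Let $V_j=\{x\in P_j:\pi(x)\ge\eta/n_j\}$.

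**Claim 5.2.** *With probability at least $0.9$, for every $j$ there is $\tilde c_j\in T$ with*
$$\mathrm D(V_j,\tilde c_j)\le(1+\gamma)\,\mathrm D(P_j,c_j)+\sigma\eta\,opt .$$

*Proof.* Suppose first that $|V_j|\ge\eta n_j$. For the analysis, keep a draw $x\in V_j$ with probability $\eta/(n_j\pi(x))$, and discard all other draws. The kept points are independent and uniform on $V_j$, and each draw is kept with probability at least $\eta^2$. By Markov's inequality, $N_1$ draws yield $mt$ kept points except with probability $\frac1{20k}$. The first $mt$ kept points form $t$ independent samples of size $m$. Except with probability $2^{-t}\le\frac1{20k}$, one of them gives a $(1+\gamma)$-approximate 1-median of $V_j$.

Suppose next that $|V_j|<\eta n_j$. Then some $y\in P_j\setminus V_j$ has $\mathrm D(y,c_j)\le2\,opt/n_j$. Also
$$\mathrm D(y,A)\le2\pi(y)\,\mathrm D(P,A)\le\alpha\,opt/n_j.$$
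By (2.2), the point $\tilde c_j=a(y)$ satisfies $\mathrm D(\tilde c_j,c_j)\le2\kappa\alpha\,opt/n_j$. Now (2.1) gives
$$\mathrm D(V_j,\tilde c_j)\le(1+\gamma)\,\mathrm D(V_j,c_j)+8m\kappa\alpha\eta\,opt,$$
and $8m\kappa\alpha\le\sigma$. A union bound over $j$ finishes the proof. □

*Proof of Theorem 1.3 (continued).* Let $\tilde C$ consist of the points $\tilde c_j$. The input points outside $\bigcup_jV_j$ have total $\pi$-measure at most $k\eta$. By (5.1), they contribute at most $k\sigma\eta\,\mathrm D(P,\tilde C)$ to the cost. Since $k\sigma\eta=\epsilon/20$, we obtain
$$\mathrm D(P,\tilde C)\le\frac{1+\gamma+\epsilon/20}{1-\epsilon/20}\,opt .$$
By (5.1) again, the variable $\mathrm D(x,C)/\pi(x)$ lies in $[0,\sigma\mathrm D(P,C)]$, and its mean is $\mathrm D(P,C)$. By Hoeffding's inequality, with probability at least $0.9$ all estimates in step 4 have relative error at most $\epsilon/20$. The returned solution then costs at most
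$$(1+\gamma)\Big(\frac{1+\epsilon/20}{1-\epsilon/20}\Big)^2opt\le(1+\gamma)(1+\epsilon)\,opt .\qquad\square$$

## 6 Generalization and Discussion

Property 4.1 of [2] is a weaker form of sampling. It lets the sample produce a list of constant size, and only asks that the list contain a good center. The two forms give the same algorithmic guarantee in [2], but the weaker one forces none of the geometry above.

To see this, take any measure whose nonzero values are at least 1. Add a point $o$ with $\mathrm D(x,o)=\mathrm D(o,x)=\frac12$ for all $x\ne o$. If a point $x\ne o$ makes up a fraction $w$ of the input $P$, then
$$\mathrm D(P,x)-\mathrm D(P,o)\ge\big(\tfrac12-w\big)|P|.$$
So either $o$ or a majority point is optimal. The list consisting of $o$ and $m$ sampled points therefore contains an optimal 1-median with probability at least $1-2^{-m}$. The original measure may be arbitrarily asymmetric, or it may contain $c_0$ coarsely. A search for measures that fit the framework of [2] and are not equivalent to a power of a metric must therefore use the list version.

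Two questions remain. Our conditions are necessary and their exponents are optimal, but we have no intrinsic description of the metric spaces that embed coarsely into a sampleable measure. In particular, we do not know whether every measure with a finite sampling exponent embeds coarsely into a barycentric space in the sense of [11].
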